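# Superpolynomial Convergence of Two-Timescale Stochastic Approximation by Sampling Alone: Theory and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The central limit theorem for two-timescale stochastic approximation (TTSA) ranks sampling strategies by their sampling covariance. It puts shuffling, whose covariance is zero, at the top, although the worst-case error of shuffling after $n$ steps is at least of order $1/n$. We determine how far sampling can actually go. On every connected graph we construct a deterministic walk, independent of the data, along which the smoothly averaged iterates of every stable linear TTSA algorithm have error at most $\exp(-c\log^2n/\log\log n)$, in every dimension. The update rule is unchanged, and the step sizes may be constant or polynomially decreasing. For constant step sizes we prove a lower bound of the same form, valid for every sample order and every averaging rule, already for least squares. For nonlinear TTSA, in contrast, no order and no averaging rule can beat $1/n$ in the worst case.

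## 1 INTRODUCTION

TTSA looks for a root $z^*=(x^*,y^*)$ of $\mathbb E_{\xi\sim\mu}[h(z,\xi)]$, where $h=(h_1,h_2)$ and $\mu$ is a distribution on a finite set $\Xi$. It iterates

$$
\begin{cases}
x_t=x_{t-1}+\beta_t h_1(x_{t-1},y_{t-1},\xi_t),\\
y_t=y_{t-1}+\gamma_t h_2(x_{t-1},y_{t-1},\xi_t).
\end{cases}\tag{1}
$$

The input $\{\xi_t\}$ is often ours to choose. In finite-sum optimization it is the order of the data. In distributed learning it is the route of a token through a network.

Hu, Doshi and Eun (2024a) proved a central limit theorem (CLT) for (1) with Markovian input, and used it to study this choice. They showed that a smaller sampling covariance gives smaller limiting covariances, and that shuffling makes them vanish. At that point the CLT can no longer compare strategies. This leaves open the best performance that any input can deliver, and whether a token confined to a graph can attain it.

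We answer both questions for linear problems with iterate averaging. The best rate is faster than every power of $n$, and it has the same form on every connected graph.

**Table 1.** Distance to the solution after $n$ steps, with the number of data points fixed.

| Work | Input | Error |
|---|---|---|
| Hu et al. (2024a) | Markov chain | order $\sqrt{\beta_n}$; $o(\sqrt{\beta_n})$ for shuffling |
| Gürbüzbalaban et al. (2021) | random reshuffling, with averaging | order $\gamma_n$ |
| Lu et al. (2022) | data-dependent permutations | $\tilde O(1/n)$ |
| Rajput et al. (2022); Cha et al. (2023) | arbitrary permutations | $\Omega(1/n)$ |
| Lauand and Meyn (2022) | sinusoidal probing, with averaging | $O(n^{-2+\delta})$ |
| This work, linear problems | data-independent walk on any connected graph | $\exp(-\Theta(\log^2n/\log\log n))$ |

### 1.1 Related Works

**Efficient Markovian Sampling:** Efficiency ordering was introduced for SGD by Hu et al. (2022). Self-repellent walks reduce the limiting covariance of token algorithms (Hu et al., 2024b). True self-avoiding walks estimate fixed integrals at nearly the rate $1/n$ (Ding and Anantharam, 2026). These methods work by equalizing visit counts.

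**Shuffling and Designed Inputs:** Gürbüzbalaban et al. (2021) identified a bias of the order of the step size in averaged random reshuffling. Rajput et al. (2022) found exponentially convergent, data-dependent permutations in dimension one, and a $1/n$ lower bound for the last iterate on quadratics in higher dimension. Cha et al. (2023) proved a lower bound of that order for weighted averages of end-of-epoch iterates. Lauand and Meyn (2022) approach $n^{-2}$ with sinusoidal probing signals. Variance reduction changes the update, and Richardson extrapolation (Dieuleveut et al., 2020) takes signed combinations across step sizes, so both lie outside our model.

**Tools from Other Areas:** Our feedback rule is a vector form of the sigma-delta schemes of Güntürk (2003) and Deift et al. (2011), with a greedy step like that of herding (Welling, 2009). Smooth weights are known to accelerate quasiperiodic averages (Das and Yorke, 2018). Matching iterated integrals is the principle of cubature on Wiener space (Lyons and Victoir, 2004), where Hayakawa et al. (2023) used hypercontractivity. Approximating a system by a bank of linear filters and their products is classical (Boyd and Chua, 1985). Our lower bound concerns low-rank approximation for a generalized Lyapunov equation, a question studied from the positive side by Benner and Breiten (2013).

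### 1.2 Our Contributions

We construct one walk that gives a superpolynomial rate for all stable linear problems and all smooth averaging weights at once (Theorems 2.1 and 2.3). We show that, for constant step sizes, no input does better, even one chosen with full knowledge of the problem (Theorem 2.2). We then show that neither zero-covariance samplers nor general nonlinear problems admit such rates (Proposition 3.1). For smooth nonlinear SGD, our walk removes every error except the stationary bias of i.i.d. sampling (Proposition 3.2).

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\Delta w_t=w_{t+1}-w_t$, $\|w\|_1=\sum_t|w_t|$, $z_t=(x_t,y_t)$, and
$$\mathcal R_n=\frac{\log^2n}{\log\log n}.$$

## 2 MAIN RESULTS

### 2.1 Key Assumptions

Let $\Xi=\{1,\dots,N\}$ with $N\ge2$, and let every $\mu_i$ be positive. Fix constants $\kappa,\nu\ge1$.

**A1.** The exponents satisfy $0<a<b<\min\{1,2a\}$. The step sizes are either (i) $\beta_t\equiv\beta=n^{-b}$ and $\gamma_t\equiv\gamma=n^{-a}$ for a run of length $n$, or (ii) $\beta_t=(t+1)^{-b}$ and $\gamma_t=(t+1)^{-a}$.

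**A2.** We have $h(z,i)=Q(i)(z-z^*)+g(i)$ with $\sum_i\mu_ig(i)=0$. The norms of $Q(i)$, $g(i)$ and $z_0-z^*$ are at most $\kappa$.

**A3.** Let $Q=\sum_i\mu_iQ(i)$ have blocks $Q_{jk}$, and let $K_x=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$. Then $\|e^{sQ_{22}}\|$ and $\|e^{sK_x}\|$ are at most $\kappa e^{-s/\kappa}$ for $s\ge0$.

**A4.** $G$ is a connected undirected graph on $\Xi$. At each step, a *walk* stays in place or moves to a neighbor.

**A5.** The real weights $(w_t)_{t\in\mathbb Z}$ are supported in $[n/2,n]$, and
$$\|\Delta^jw\|_1\le(\log n)^\nu\big((\log n)^\nu/n\big)^j\qquad(0\le j\le\log n).$$

Assumption A1 contains the range $1/2<a<b\le1$ of Hu et al. (2024a), except for $b=1$, where the initial error itself decays only polynomially. Every linear problem with $Q_{22}$ and $K_x$ Hurwitz satisfies A2 and A3 for some $\kappa$. The matrices $Q(i)$ need not commute or be stable. Omitting $x$ gives single-timescale stochastic approximation with any $a\in(0,1)$.

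For probability weights, $\sum_tw_t(z_t-z^*)$ is the error of a tapered Polyak–Ruppert average. For example, take $w_t\propto\exp(-1/(s(1-s)))$ with $s=2t/n-1\in(0,1)$. This satisfies A5 with $\nu=3$ for large $n$, because the $j$-th derivative of the bump function is at most $C^{j+1}(j!)^2$.

### 2.2 Overview of the Construction

For a centered scalar input $\chi_t$,
$$2\sum_{s<t}\chi_s\chi_t=\Big(\sum_t\chi_t\Big)^2-\sum_t\chi_t^2.$$
Keeping the partial sums bounded therefore forces negative correlations. Through the multiplicative noise $Q(\xi_t)-Q$, these correlations create a bias of order $\gamma$. A better input must look independent for as long as the algorithm remembers it, and cancel its fluctuations only over longer periods.

The construction has three steps.

1. We expand $z_t-z^*$ in iterated sums of the centered input. Each level gains a power of $\gamma$. For all problems at once, the first $m$ levels are almost exactly linear functions of one auxiliary state $u_t$, of dimension $(\log n)^{O(m)}$.
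2. We cut time into blocks slightly longer than the memory $1/\beta$. We show that a closed walk on $G$ can push the block's statistics in any prescribed direction.
3. We choose the directions by feedback, so that the block statistics form an $m$-th order difference. Summation by parts against smooth weights then gains a factor $n^{-\Omega(m)}$.

The dimension of $u_t$ must remain a small power of $n$. This allows $m\asymp\log n/\log\log n$ and explains the rate.

### 2.3 The Optimal Rate over All Sampling Strategies

**Theorem 2.1 (Universal walk).** *There are $c=c(a,b)>0$ and deterministic walks $\xi^{(n)}$ on $G$, depending only on $(G,\mu,a,b,n)$, with the following property. Under A1(i) and A2–A5, the recursion (1) driven by $\xi^{(n)}$ satisfies*
$$\Big\|\sum_tw_t(z_t-z^*)\Big\|\le e^{-c\mathcal R_n}$$
*for all $n\ge n_0(G,\mu,a,b,\kappa,\nu)$, whatever the dimensions of $x$ and $y$.*

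**Theorem 2.2 (Lower bound).** *Let $n\ge n_0(\mu)$ and $\gamma\in(0,1]$. There are quadratics $\mathsf f_1,\dots,\mathsf f_N$, in dimension at most $n^5$ and with all Hessian eigenvalues in $[1/8,1]$, with the following property. The minimizer $y^*$ of $\sum_i\mu_i\mathsf f_i$ has norm at most $8$. For every input and every probability vector $(w_0,\dots,w_n)$, SGD with step size $\gamma$ and $y_0=0$ satisfies*
$$\Big\|\sum_tw_ty_t-y^*\Big\|\ge e^{-22\mathcal R_n}.$$

This instance satisfies A2 and A3 with $\kappa=9$, and it can be placed on either timescale. Hence, under A1(i), for every connected graph and every $\kappa\ge9$,
$$
\inf_{\text{walks}}\ \inf_{\text{probability weights}}\ \sup_{\text{A2, A3}}\ \Big\|\sum_tw_tz_t-z^*\Big\|
=\exp\!\left(-\Theta\Big(\frac{\log^2n}{\log\log n}\Big)\right).
$$
The answer is the same if the input may ignore the graph and depend on the problem.

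The upper bound also holds for decreasing step sizes.

**Theorem 2.3 (Decreasing step sizes).** *There are $c=c(a,b)>0$ and a single infinite walk on $G$, depending only on $(G,\mu,a,b)$, such that under A1(ii) and A2–A5,*
$$\Big\|\sum_tw_t(z_{n+t}-z^*)\Big\|\le e^{-c\mathcal R_n}$$
*for every sufficiently large power of two $n$.*

At an arbitrary time, one reports the average over the last completed dyadic epoch.

## 3 APPLICATIONS

### 3.1 Token Algorithms and GTD Algorithms

Theorems 2.1 and 2.3 apply to SGD on every least-squares problem with a positive definite mean Hessian. They also apply to gradient descent ascent on strongly-convex–strongly-concave quadratic games. The token's route is computed once for the network and serves for every dataset.

They further cover GTD2 and TDC with linear features, when the transitions are stored in a buffer or across a network, so that their order can be chosen. Both algorithms have $Q_{22}=-C_*$ and $K_x=-A_*^TC_*^{-1}A_*$, where $C_*$ is the feature second-moment matrix and $A_*$ is the TD matrix (Hu et al., 2024a). Thus A3 holds whenever $C_*$ and $A_*$ are nonsingular. The averages then converge superpolynomially to the TD solution for the stored data.

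### 3.2 Limits of Shuffling and the Role of Linearity

Let $\xi$ be uniform on $\{-1,1\}$. For $\iota\in\{0,1\}$, consider a slow variable $x$ and a fast pair $(y,r)$ with
$$h_1=-x+r+2\iota y^2,\qquad h_2=(\xi-y,\ -r-2\xi y+\iota y^2).\tag{2}$$
The root is the origin, where $Q_{22}=-I$ and $K_x=-1$. Start from $(x_0,y_0,r_0)=(1,0,1)$ and use constant step sizes $0<\beta\le\gamma\le1/8$.

**Proposition 3.1.** *The bound $x_t\ge\max\{\gamma/200,\ 1/(400n)\}$ holds for all $t\le n$, and hence for every convex average, in each of the following cases.*

*(i) $\iota=0$, the partial sums of the input are bounded by $K$ in absolute value, and $\gamma\le\gamma_0(K)$.*

*(ii) $\iota=1$ and the input is arbitrary.*

Case (i) is a linear problem and exhibits the known shuffling bias. It covers every permutation-based scheme. It also covers every irreducible finite-state Markov sampler with zero sampling covariance, since the martingale part of its Poisson decomposition vanishes. The samplers at the top of the efficiency ordering are thus suboptimal by more than any power of $n$. Case (ii) shows that linearity cannot be dropped from Theorem 2.1.

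### 3.3 Nonlinear SGD

The walk still has a precise effect on nonlinear problems. Let $\mathsf f_1,\dots,\mathsf f_N$ be $C^\infty$ with $\kappa^{-1}I\preceq\nabla^2\mathsf f_i\preceq\kappa I$. Let $\pi_\gamma$ be the stationary law of SGD with step size $\gamma$ and i.i.d. samples from $\mu$.

**Proposition 3.2.** *Run SGD with $\gamma=n^{-a}$ along $\xi^{(n)}$ from a fixed initial point. For probability weights satisfying A5, every $C^\infty$ function $\psi$, and every $p>0$,*
$$\sum_tw_t\psi(y_t)=\int\psi\,d\pi_\gamma+O(n^{-p}).$$

One token on the graph therefore reproduces, to every order, the mean of infinitely many independent runs with random access to the data.

## 4 CONCLUSION

For averaged linear TTSA with constant step sizes, the best error that sampling can achieve is $\exp(-\Theta(\mathcal R_n))$. A data-independent walk attains it on every connected graph. The result is asymptotic with $N$ fixed, and our threshold $n_0$ is very large. The walk is planned using a spanning tree of the graph. The lower bound uses a constant step size and a dimension that grows with $n$. We leave open the optimal rates in fixed dimension and for decreasing step sizes.

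# Supplementary Materials

## A.1 Proof of Theorem 2.1

Throughout, $n$ is large. The positive constants $C,c'$ may change from line to line. They depend on $(N,\mu,a,b,\kappa)$ but not on the dimension. A quantity is *negligible* if it is $O(e^{-c'\log^2n})$.

The symbol $\lambda$ denotes a power of $\log n$ with an absolute exponent. It may also change from line to line, and it absorbs constants. Put
$$\delta=\min\{a-b/2,\ 1-b\},\qquad m=\lfloor\varepsilon\log n/\log\log n\rfloor.$$
Only finitely many versions of $\lambda$ occur. We fix $\varepsilon=\varepsilon(a,b)>0$ so small that each satisfies $\lambda^m\le n^{\delta/4}$.

Choose $\chi:\Xi\to\mathbb R^{N-1}$ with $\mathbb E_\mu\chi=0$ and $\mathbb E_\mu\chi\chi^T=I$, and write $\chi_t=\chi(\xi_t)$. Its coordinates $\chi^l$ span the centered functions on $\Xi$, so
$$Q(i)-Q=\sum_l\chi^l(i)Q^l,\qquad g(i)=\sum_l\chi^l(i)g^l,$$
with $\|Q^l\|,\|g^l\|\le\kappa$. Set $\Gamma=\operatorname{diag}(\beta I,\gamma I)$, $T=I+\Gamma Q$, $k(d)=T^d\Gamma$ and $e_t=z_t-z^*$.

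### A.1.1 Stability along Balanced Inputs

**Lemma A.1.** *For $d\ge0$,*
$$\|T^d\|\le Ce^{-c'\beta d},\qquad\|k(d)\|\le\bar k(d):=C(\beta e^{-c'\beta d}+\gamma e^{-c'\gamma d}).$$

*Proof.* We use the standard decoupling transformation (Kokotović et al., 1986). Since $\|Q_{22}^{-1}\|\le\kappa^2$, the contraction principle gives a solution $Y=Q_{22}^{-1}Q_{21}+O(\beta/\gamma)$ of
$$Q_{22}Y=Q_{21}+(\beta/\gamma)Y(Q_{11}-Q_{12}Y).$$
In the coordinates $(x,y+Yx)$, the matrix $T$ becomes
$$\begin{pmatrix}I+\beta K'&\beta Q_{12}\\0&I+\gamma Q'\end{pmatrix},\qquad K'=K_x+O(\beta/\gamma),\quad Q'=Q_{22}+O(\beta/\gamma).\tag{3}$$

For $M\in\{K_x,Q_{22}\}$, the Lyapunov matrix $\int_0^\infty e^{sM^T}e^{sM}ds$ lies between $c'I$ and $CI$. Exponential stability therefore survives small perturbations and small Euler steps, with dimension-free constants.

The diagonal blocks of the $d$-th power of (3) are thus $O(e^{-c'\beta d})$ and $O(e^{-c'\gamma d})$. The upper right block is $\beta$ times a convolution of these two, so it is $O((\beta/\gamma)e^{-c'\beta d})$. This gives the first bound. Multiplying on the right by $\left(\begin{smallmatrix}\beta I&0\\\beta Y&\gamma I\end{smallmatrix}\right)$ gives the second. ∎

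Let $H=\lceil\gamma^{-1/2}\rceil$. Call an input *balanced* if $\|\sum_{t\in I}\chi_t\|\le2H^{3/4}$ for every interval $I$ of length at most $H$. For a sequence $p=(p_t)_{t\ge0}$, define
$$(\mathcal Kp)_t=\sum_{s=1}^tk(t-s)(Q(\xi_s)-Q)p_{s-1},\qquad\|p\|_\omega=\sup_te^{\omega t}\|p_t\|.$$

**Lemma A.2.** *Let the input be balanced, and let $\omega\in\{0,c'\beta/2\}$ with $c'$ from Lemma A.1. Then $\|\mathcal K\|_\omega\le C$ and $\|\mathcal K^2\|_\omega\le C\gamma^{1/8}$.*

*Moreover, suppose the complex matrices $\Pi_t$ have norm below a small constant. Then every solution of $e_t=e_{t-1}+\Gamma((Q(\xi_t)+\Pi_t)e_{t-1}+p_t)$ satisfies*
$$\|e_t\|\le Ce^{-c'\beta t/2}\|e_0\|+C\sup_s\|p_s\|.\tag{4}$$

*Proof.* The first bound follows from $\sum_d\bar k(d)e^{\omega d}\le C$. For the second, let $\|p\|_\omega\le1$ and $q=\mathcal Kp$. We have
$$q_s-q_{s-1}=\Gamma Qq_{s-1}+\Gamma(Q(\xi_s)-Q)p_{s-1}=O(\gamma e^{-\omega s}),\qquad k(d+1)-k(d)=k(d)Q\Gamma.$$
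Split the sum defining $(\mathcal Kq)_t$ into intervals with right endpoints $s_j=t-jH$, and freeze $k$ and $q$ on each interval. By balance, interval $j$ contributes at most
$$C(H^{3/4}+H^2\gamma)\,\bar k(jH)\,e^{-\omega s_j}.$$
Since $\sum_jH\bar k(jH)e^{\omega jH}\le C$, the total is at most $C(H^{-1/4}+H\gamma)e^{-\omega t}\le C\gamma^{1/8}e^{-\omega t}$.

It follows that $\|(I-\mathcal K)^{-1}\|_\omega\le C$. The perturbed recursion reads
$$((I-\mathcal K)e)_t=T^te_0+\sum_{s=1}^tk(t-s)(\Pi_se_{s-1}+p_s).$$
On any finite horizon, the $\Pi$ term can be absorbed into the left side. Use $\omega>0$ when $p=0$, use $\omega=0$ when $e_0=0$, and add the two solutions. ∎

### A.1.2 A Filter Bank Independent of the Problem

Let $J=\lceil\log^3n\rceil$ and $D=2J$. Let $\rho_1,\dots,\rho_D$ consist of $J$ copies of $1-\beta$ and $J$ copies of $1-\gamma$. Define $\phi(d)\in\mathbb R^D$ by
$$\Phi_\alpha(\zeta)=\sum_{d\ge0}\phi_\alpha(d)\zeta^d=\frac{\sqrt{1-\rho_\alpha^2}}{1-\rho_\alpha\zeta}\prod_{\alpha'<\alpha}\frac{\zeta-\rho_{\alpha'}}{1-\rho_{\alpha'}\zeta}.\tag{5}$$
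By Lemma A.6, $\sum_d\phi(d)\phi(d)^T=I$, and $\phi(d)=A^dv$ for some matrix $A$ and $v=\phi(0)$.

**Lemma A.3.** *(i) We have $\|A\|\le1$, $\|v\|\le\lambda\sqrt\gamma$ and $\|A-I\|\le\lambda\gamma$. Also $\|A^d\|\le e^{-\log^3n}$ for $d\ge\beta^{-1}\log^4n$.*

*(ii) Put $X_\alpha=\sum_d\phi_\alpha(d)k(d)$ and $\hat k(d)=\sum_\alpha\phi_\alpha(d)X_\alpha$. Then $\|X_\alpha\|\le C\sqrt\gamma$, and $\sum_{d\le n}\|k(d)-\hat k(d)\|$ is negligible.*

*Proof.* (i) Orthonormality gives $AA^T+vv^T=I$, and (5) gives $\|v\|^2\le2D\gamma$. The product in (5) has modulus one on the unit circle, so
$$\sum_d(\Delta\phi_\alpha(d))^2=\|(1-\zeta)\Phi_\alpha\|_{H^2}^2-\Phi_\alpha(0)^2=(1-\rho_\alpha)^2+(1-\rho_\alpha^2)\Big(1-\prod_{\alpha'<\alpha}\rho_{\alpha'}^2\Big)\le5D\gamma^2.$$
Summing the left side over $\alpha$ gives $\|A-I\|_F^2$.

On the circle $|\zeta|=1+\beta/2$, each factor of the product has modulus at most $3$, and $|1-\rho_\alpha\zeta|\ge\beta/2$. Cauchy's estimate gives $|\phi_\alpha(d)|\le2n3^D(1+\beta/2)^{-d}$. The last claim now follows from $\|A^d\|_F^2=\sum_{d'\ge d}\|\phi(d')\|^2$.

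(ii) The first claim follows from Cauchy–Schwarz and Lemma A.1. For the second, choose $\Omega=\{\upsilon:\operatorname{Re}\upsilon\le-c',\ |\upsilon|\le C\}$ so that $K'$ and $Q'$ have uniformly bounded resolvents outside its interior. The sets $1+\beta\Omega$ and $1+\gamma\Omega$ are disjoint. Let $\mathcal G$ be the union of their boundaries. By (3), $\|(\zeta-T)^{-1}\|\le Cn$ on $\mathcal G$, and
$$k(d)=\frac1{2\pi i}\oint_{\mathcal G}\zeta^d(\zeta-T)^{-1}\Gamma\,d\zeta.$$

Let $\zeta=1+s\upsilon$ with $s\in\{\beta,\gamma\}$ and $\upsilon\in\Omega$. Then $1-|\zeta|^2\ge c'\beta$, and for $\rho=1-s$,
$$\Big|\frac{\zeta-\rho}{1-\rho\zeta}\Big|=\Big|\frac{1+\upsilon}{1-\upsilon+s\upsilon}\Big|\le1-c'.$$
By Lemma A.6, the $\ell^2$ distance from $(\zeta^d)_d$ to the span of the $\phi_\alpha$ is at most $C\sqrt n\,e^{-c'J}$. Integrate over $\mathcal G$ and apply Cauchy–Schwarz in $d\le n$. ∎

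We can now define the auxiliary recursion. Let $u_t^{(0)}=1$, and for $1\le j\le m$ let
$$f_t^{(j)}=\chi_t\otimes u_{t-1}^{(j-1)},\qquad u_t^{(j)}=(A\otimes I)u_{t-1}^{(j)}+v\otimes f_t^{(j)}.\tag{6}$$
Stack the levels into vectors $u_t$ and $f_t$. The dimension $D_*$ of $u_t$ is at most $\lambda^m$. Nothing in (6) depends on $Q(i)$ or $g(i)$.

### A.1.3 Steering One Block on the Graph

Let $\ell$ and $L$ be the smallest powers of two with $\ell\ge\log^2n$ and $L\ge\beta^{-1}\log^6n$. To a block of $L$ inputs, associate the vector
$$F=L^{-1/2}\sum_{t=1}^LP(t)\otimes f_t,\qquad P(t)=\big((t/L)^p\big)_{0\le p<m}.$$

**Lemma A.4.** *There are $R,R'\in[1,\lambda^m]$ with the following property. Let $u_0^{(0)}=1$ and $\|u_0\|\le R$, and let $\theta$ be a unit vector. Then some walk of length $L$, starting and ending at vertex $1$, satisfies*
$$\langle\theta,F\rangle\le-1/R',\qquad\|F\|\le R',\qquad\|u_L\|\le R,\qquad\max_t\|u_t\|\le n,$$
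*and $\|\sum_{t\in I}\chi_t\|\le H^{3/4}$ on every interval $I$ of length at most $H$.*

*Proof.* We first study an i.i.d. input, then rearrange it into a walk, and finally compare the two. Write $\|\cdot\|_2$ for the $L^2$ norm of a random vector.

**Step 1: independent input.** Suppose $R\le n$, and let the input be i.i.d. with law $\mu$. Let $u^\circ_t$ be the stationary solution of (6), driven by the same input extended to all negative times. Its levels are homogeneous multilinear forms of different degrees, so they are uncorrelated. Induction on the level, using $\sum_d\phi(d)\phi(d)^T=I$, gives $\mathbb E\,u_t^\circ(u_t^\circ)^T=I$.

The difference $u_t-u^\circ_t$ has no level-zero component. Expand it as a linear function of $u_0-u_0^\circ$. There are at most $n^{O(m)}$ terms. Each is a product of fewer than $m$ maps $v\otimes\chi_s\otimes(\cdot)$, of norm at most one, separated by powers of $A$. One of these powers has exponent at least $(t-m)/m$. By Lemma A.3, $\|u_t-u_t^\circ\|_2$ is negligible for $L/2\le t\le L$. Therefore
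$$\|u_L\|_2\le2\sqrt{D_*},\qquad\mathbb E f_tf_t^T\succeq I/4\quad(t>L/2).\tag{7}$$

The $f_t$ are martingale differences, so
$$\|u_t^{(j)}\|_2^2\le R^2+DN\max_s\|u_s^{(j-1)}\|_2^2.$$
Hence $U:=\max_t\|u_t\|_2$ and $\|F\|_2$ are at most $\lambda^mR$.

Write $\langle\theta,F\rangle=L^{-1/2}\sum_t\langle\theta(t),f_t\rangle$, where $\theta(t)=\sum_{p<m}(t/L)^p\theta_p$. The interval $(L/2,L]$ contains $\lfloor L/(2m)\rfloor$ disjoint $m$-term progressions with spacing $\lfloor L/(2m)\rfloor\ge L/(3m)$. By Lagrange interpolation, each contains a point where $\|\theta(t)\|\ge(6m)^{-m}$. Together with (7), this gives $\|\langle\theta,F\rangle\|_2\ge\lambda^{-m}$.

The variable $\langle\theta,F\rangle$ is centered and has degree at most $m$. Lemma A.7 therefore gives a number $\varrho=\lambda^{-m}$, independent of $R$, $u_0$ and $\theta$, with
$$\mathbb P(\langle\theta,F\rangle\le-\varrho)\ge\varrho.\tag{8}$$
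We now fix $R=10\sqrt{D_*}/\varrho$.

**Step 2: rearrangement.** Fix a depth-first tour of a spanning tree, from vertex $1$ back to vertex $1$. It visits each vertex at most $N$ times. Cut the i.i.d. input into segments of length $\ell$. Call a segment *good* if it contains each vertex at least $N$ times.

Replace each good segment by the tour, padded with waiting steps so that all visit counts are preserved. Leave the other segments unchanged. Then reverse each segment independently with probability $1/2$. (Reversal is also the device behind FlipFlop in Rajput et al., 2022.) Tildes denote quantities computed from this new input, with the same $u_0$.

Except with negligible probability, all segments are good, and the new input is a closed walk. Its interval sums differ from the original ones by $O(\ell)$. By Hoeffding's inequality, the required bound on interval sums also fails only with negligible probability.

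On a segment $(\sigma,\sigma+\ell]$, the sum $Z_\sigma=\sum_t\chi_t=\sum_t\tilde\chi_t$ is centered. Averaging over the reversal gives
$$\mathbb E\sum_{s<t}\tilde\chi_t\otimes\tilde\chi_s=\tfrac12\,\mathbb E\Big[Z_\sigma\otimes Z_\sigma-\sum_t\chi_t\otimes\chi_t\Big]=0.\tag{9}$$
The corresponding expectation for the original input is also zero.

**Step 3: comparison.** Let $\tau\le L$ be a multiple of $\ell$. Let $\psi$ be a deterministic vector sequence on $[1,\tau]$ with $\sum\|\psi(t)\|^2\le\lambda$ and $\sum\|\Delta\psi(t)\|^2\le\lambda\gamma^2$. Put $S_j(\psi)=\sum_{t\le\tau}\psi(t)\otimes f_t^{(j)}$.

For either input, Lemma A.3 gives $\|u_t-u_\sigma\|\le\lambda\sqrt\gamma\|u_\sigma\|$ within a segment. Substituting this into (6) gives
$$u^{(j-1)}_{t-1}=u^{(j-1)}_\sigma+\sum_{\sigma<s<t}v\otimes\chi_s\otimes u^{(j-2)}_\sigma+O(\lambda\gamma\|u_\sigma\|),$$
where $u^{(-1)}=0$. The contribution of the segment to $S_j(\psi)$ is therefore
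$$\psi(\sigma+1)\otimes\Big[Z_\sigma\otimes u_\sigma^{(j-1)}+\sum_{s<t}\chi_t\otimes v\otimes\chi_s\otimes u_\sigma^{(j-2)}\Big],\tag{10}$$
up to an error of at most
$$\lambda\|u_\sigma\|\Big(\gamma\|\psi(\sigma+1)\|+\sum_{\sigma<t<\sigma+\ell}\|\Delta\psi(t)\|\Big).$$

Let $\tilde U=\max_\sigma\|\tilde u_\sigma\|_2$ and $E_j=\max_\sigma\|\tilde u^{(j)}_\sigma-u^{(j)}_\sigma\|_2$, where $\sigma$ ranges over the multiples of $\ell$ in $[0,L]$. Summing over segments gives three estimates in $L^2$.

- By Cauchy–Schwarz, the errors total at most $\lambda\gamma\sqrt L\,(U+\tilde U)$.
- By (9), the second terms in (10) are martingale differences. They total at most $\lambda\sqrt\gamma\,(U+\tilde U)$.
- The two inputs share $Z_\sigma$, so the differences of their first terms are martingale differences. They total at most $\lambda E_{j-1}$.

Both $\gamma\sqrt L$ and $\sqrt\gamma$ are at most $\lambda n^{-\delta}$. Hence
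$$\|\tilde S_j(\psi)-S_j(\psi)\|_2\le\lambda E_{j-1}+\lambda n^{-\delta}(U+\tilde U).\tag{11}$$

Now $u^{(j)}_\tau=(A^\tau\otimes I)u_0^{(j)}+S_j(\phi(\tau-\cdot))$, so the right side of (11) bounds $E_j$. Since $E_0=0$ and $\tilde U\le U+\sum_jE_j$, iteration gives
$$\sum_jE_j\le\lambda^mn^{-\delta}\Big(2U+\sum_jE_j\Big).$$
Thus $\sum_jE_j\le\lambda^mn^{-\delta}$. Applying (11) with $\psi=L^{-1/2}P$ then gives $\|\tilde F-F\|_2\le\lambda^mn^{-\delta}\le n^{-3\delta/4}$.

**Step 4: selection.** Since $\varrho\ge n^{-\delta/4}$, Chebyshev's inequality and (8) show that $\langle\theta,\tilde F\rangle\le-\varrho/2$ with probability at least $(1-o(1))\varrho$. By (7) and the choice of $R$, we have $\mathbb P(\|\tilde u_L\|>R)\le\varrho/10$. Choose $R'=\lambda^m\ge2/\varrho$ large enough that $\mathbb P(\|\tilde F\|>R')\le\varrho/10$. Finally,
$$\mathbb P\big(\max_t\|\tilde u_t\|>n\big)\le L\lambda^m/n^2=o(\varrho).$$
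With Step 2, all the requirements hold together with probability at least $\varrho/2$. ∎

The proof also shows that a suitable block can be found by rejection sampling, with at most $2n^{\delta/4}$ trials on average.

### A.1.4 Construction of the Walk

Let $M=\lceil9m^mR'^4\rceil\le\lambda^m$. Let $r_0,\dots,r_{m-1}$ be the Lagrange coefficients for evaluating a polynomial at $0$ from its values at the nodes $1+jM$:
$$r_j=\prod_{0\le i<m,\ i\ne j}\frac{1+iM}{(i-j)M}.$$
We have $0<r_0\le1+2m/M$, and $|r_j|\le m^{m-2}/M$ for $j\ge1$. Hence $\sum_j|r_j|\le1+\eta$, where $\eta=R'^{-4}/3$.

Start from $u_0=(1,0,\dots,0)$, and set $s_q=F_q=0$ for $q<0$. For $q=0,1,2,\dots$, do the following.

1. Compute $\hat s_q=\sum_jr_js_{q-1-jM}$.
2. Choose the inputs on $(qL,(q+1)L]$ by Lemma A.4 with $\theta=\hat s_q/\|\hat s_q\|$, or with any $\theta$ if $\hat s_q=0$.
3. Let $F_q$ be the vector of this block, and set $s_q=\hat s_q+F_q$.

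Each block ends with $\|u\|\le R$, so Lemma A.4 applies again. The result is a balanced walk that does not depend on the problem or on the weights. Its first $n$ steps are $\xi^{(n)}$.

**Lemma A.5.** *If $w$ is any translate of a sequence satisfying A5, then $\|\sum_{t\ge1}w_tf_t\|\le n^{2-\delta m/2}$.*

*Proof.* We first show by induction that $\|s_q\|\le V:=R'^3$. If this holds before $q$, then $\|\hat s_q\|\le(1+\eta)V$, and
$$\|s_q\|^2\le\|\hat s_q\|^2-2\|\hat s_q\|/R'+R'^2.$$
The right side is convex in $\|\hat s_q\|$. At $0$ it equals $R'^2\le V^2$. At $(1+\eta)V$ it is at most $V^2+3\eta V^2-2R'^2+R'^2=V^2$. This proves the claim.

By the interpolation property, the polynomial $1-\sum_jr_jX^{1+jM}$ is divisible by $(1-X)^m$. Each division by $1-X$ takes partial sums of the coefficients. The quotient therefore has coefficient $\ell^1$ norm at most $3(mM)^m$. Since $F_q=s_q-\hat s_q$ for all $q\in\mathbb Z$, the sequence $(F_q)$ is the $m$-th backward difference of a sequence bounded by $3(mM)^mV$.

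Put $W=(\log n)^\nu/n$. For $1\le\tau\le L$, Newton's formula gives
$$\Big|w_{qL+\tau}-\sum_{p<m}\binom\tau p\Delta^pw_{qL}\Big|\le L^{m-1}\sum_{i=0}^{L-1}|\Delta^mw_{qL+i}|.$$
Since $\|f_t\|\le Cn$, these remainders contribute at most $Cn(\log n)^\nu(LW)^m$ to $\sum_tw_tf_t$.

As a polynomial in $\tau/L$, the function $L^{-p}\binom\tau p$ has coefficient $\ell^1$ norm at most $2$. The main terms therefore contribute at most
$$2\sqrt L\sum_{p<m}\Big\|\sum_qL^p(\Delta^pw_{qL})F_q\Big\|.$$
Sum by parts $m$ times in $q$. The $m$-th difference of $q\mapsto L^p\Delta^pw_{qL}$ has $\ell^1$ norm at most
$$L^{m+p}\|\Delta^{m+p}w\|_1\le(\log n)^\nu(LW)^m.$$
So the main terms contribute at most $6m\sqrt L\,V(\log n)^\nu(mMLW)^m$. The lemma follows from $mMLW\le n^{-\delta/2}$. ∎

### A.1.5 Completion of the Proof

Let $e_t^{(1)}=\sum_{s=1}^tk(t-s)g(\xi_s)$ and $e^{(j+1)}=\mathcal Ke^{(j)}$. The solution of the error recursion started from zero is $\sum_{j\ge1}e^{(j)}$. By Lemma A.2, the initial error has a negligible effect on $[n/2,n]$, and
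$$\sum_{j>m}\|e^{(j)}\|_0\le C(C\gamma^{1/8})^{\lfloor m/2\rfloor}\le n^{-am/20}.$$

Define $\hat e^{(j)}$ in the same way, with $\hat k$ in place of $k$. For $j\le m$ and $t\le n$, Lemma A.3 shows that
$$\|e_t^{(j)}-\hat e_t^{(j)}\|\le mC^m\sum_{d\le n}\|k(d)-\hat k(d)\|$$
is negligible.

By (6) and induction, $\hat e_t^{(j)}=\mathcal C_ju_t^{(j)}$. Here $\mathcal C_1$ has columns $X_\alpha g^l$, and $\mathcal C_{j+1}$ has column blocks $X_\alpha Q^l\mathcal C_j$. In particular $\|\mathcal C_j\|\le(\lambda\sqrt\gamma)^j\le1$. Finally,
$$\sum_tw_tu_t^{(j)}=\sum_{d=0}^{n-1}\phi(d)\otimes\sum_{s\ge1}w_{s+d}f_s^{(j)},$$
which has norm at most $n^{3-\delta m/2}$ by Lemma A.5. Altogether,
$$\Big\|\sum_tw_te_t\Big\|\le mn^{3-\delta m/2}+n^{-am/20}+O(e^{-c'\log^2n}).$$
Since $m\log n\sim\varepsilon\mathcal R_n$, Theorem 2.1 follows. ∎

## A.2 Proof of Theorem 2.2

The notation in this section is local. We build a matrix-valued problem whose iterates have low rank in every order, while its solution is far from all low-rank matrices.

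**The instance.** Let $D=\lceil(\log n)^{1/3}\rceil$ and $m=\lceil7\log n/\log\log n\rceil$, so that $D^m=n^{7/3+o(1)}$. Let
$$\mathcal V=\bigoplus_{j=1}^m(\mathbb R^D)^{\otimes j},\qquad o=D^{-1/2}(1,\dots,1)^T\in\mathbb R^D,$$
and regard $o$ also as a vector in level one of $\mathcal V$. Put $p_\alpha=1/4+\alpha/(8D)$ for $1\le\alpha\le D$.

Let $\Lambda$ act on each level by $\operatorname{diag}(p_\alpha)$ in the last tensor factor. Let $Su=u\otimes o$ on the levels below $m$, and $S=0$ on level $m$. Put $B=(S+S^T)/16$. Fix $\chi:\Xi\to[-1,1]$ with mean zero and variance $\sigma^2>0$ under $\mu$. The symmetric matrices $A_i=\Lambda+\chi(i)B$ have spectrum in $[1/8,1/2]$.

On symmetric matrices over $\mathcal V$, with the Frobenius inner product, define
$$\mathcal H_iU=A_iU+UA_i-\gamma A_iUA_i,\qquad\mathsf f_i(U)=\tfrac12\langle U,\mathcal H_iU\rangle-\langle oo^T,U\rangle.$$
This space has dimension at most $n^5$. Each $\mathcal H_i$ is self-adjoint. Its eigenvalues have the form $s+s'-\gamma ss'$ with $s,s'\in[1/8,1/2]$, so they lie in $[1/8,1]$. The minimizer $U^*$ therefore satisfies $1\le\|U^*\|_F\le8$.

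**The iterates have low rank.** SGD reads
$$U_t=(I-\gamma A_{\xi_t})U_{t-1}(I-\gamma A_{\xi_t})+\gamma oo^T,\qquad U_0=0.\tag{12}$$
If $\gamma<1/(2n)$, then $\|U_t\|_F\le\gamma t\le1/2$, and every convex average has error at least $1/2$. Assume from now on that $\gamma\ge1/(2n)$. By (12), $\operatorname{rank}U_t\le t$. Hence $\bar U=\sum_tw_tU_t$ has rank at most $n^2$.

**The solution does not.** The matrix $U^*$ is positive semidefinite, because it is the limit of the $\mu$-averaged version of (12). Let $\mathcal LU=\Lambda U+U\Lambda-\gamma\Lambda U\Lambda$. The inverse
$$\mathcal L^{-1}X=\gamma\sum_{d\ge0}(I-\gamma\Lambda)^dX(I-\gamma\Lambda)^d$$
preserves the semidefinite order. The optimality equation is
$$U^*=\mathcal L^{-1}(oo^T)+\gamma\sigma^2\mathcal L^{-1}(BU^*B).$$
Set $W_1=\mathcal L^{-1}(oo^T)$ and $W_{j+1}=\gamma\sigma^2\mathcal L^{-1}(BW_jB)$. By induction, $U^*\succeq W_j$ for every $j$.

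The map $\mathcal L^{-1}$ acts entrywise, and $B$ raises the level by at most one. So $W_j$ is supported on levels at most $j$, and its diagonal block at level $j$ equals
$$\Big(\frac{\gamma\sigma^2}{256}\Big)^{j-1}\Sigma^{\otimes j},\qquad\Sigma_{\alpha\alpha'}=\frac1{D(p_\alpha+p_{\alpha'}-\gamma p_\alpha p_{\alpha'})}.$$
Cauchy's determinant formula, applied at the points $1-\gamma p_\alpha$, gives
$$\det\Sigma=D^{-D}\frac{\prod_{\alpha<\alpha'}(p_\alpha-p_{\alpha'})^2}{\prod_{\alpha,\alpha'}(p_\alpha+p_{\alpha'}-\gamma p_\alpha p_{\alpha'})}\ge D^{-D}(8D)^{-D^2}.$$
Also $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le3$. Since $D^2\log D=o(\log n)$, the smallest eigenvalue of $\Sigma$ is at least $1/n$. Thus every unit vector $u$ in level $m$ satisfies $u^TU^*u\ge n^{-3m}$.

Level $m$ has dimension $D^m>n^2$, so it contains a unit vector with $\bar Uu=0$. Therefore
$$\|\bar U-U^*\|_F\ge n^{-3m}\ge e^{-22\mathcal R_n}.\qquad∎$$

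## A.3 Proof of Theorem 2.3

For each large power of two $n$, use $\xi^{(n)}$ at the times $(n,2n]$. Since $L$ divides $n$, these pieces start and end at vertex $1$. The walk waits there until the first piece begins. We reduce each epoch to a constant-step problem of higher dimension.

**Stability.** Measure time from the start of the epoch, and let $\Gamma$ be as in Section A.1. The step matrix at time $t$ is $\Gamma\Theta(t)$, where
$$\Theta(s)=\operatorname{diag}\Big(\big(1+\tfrac{s+1}n\big)^{-b}I,\ \big(1+\tfrac{s+1}n\big)^{-a}I\Big).$$
For fixed $s\in[0,2n]$, the matrices $\Theta(s)Q(i)$ satisfy A2 and A3 with $4\kappa$ in place of $\kappa$. Within distance $n/2$ of $[0,2n]$, the function $\Theta$ is analytic with derivative $O(1/n)$.

Hence there is a small constant $\vartheta\in(0,1/8)$ such that (4) applies whenever the arguments of $\Theta$ stay within $3\vartheta n$ of one point of $[0,2n]$. Chaining $O(1/\vartheta)$ such stretches gives $\|e_t\|\le C+Ce^{-c'\beta t}\|e_0\|$ throughout the epoch. Applying this to successive epochs shows that the errors are bounded uniformly in time.

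**An analytic family.** Let $s$ be complex and within $\vartheta n$ of $[0,2n]$. Start the error recursion from zero at time $\max\{0,t-\lfloor\vartheta n\rfloor\}$, and use the step matrix $\Gamma\Theta(s-t+\tau)$ at time $\tau$. Call its value at time $t$ $E_t(s)$.

By (4), $E_t$ is analytic and bounded by $C$. By (4) again, moving the starting time further back has a negligible effect. Therefore, up to negligible errors, $e_t=E_t(t)$ for $t\ge n/2$, and for $s\in[1,2n]$,
$$E_t(s)=(I+\Gamma\Theta(s)Q(\xi_t))E_{t-1}(s-1)+\Gamma\Theta(s)g(\xi_t).\tag{13}$$

**Interpolation.** Let $s_1,\dots,s_J$ be the $J=\lceil\log^3n\rceil$ first-kind Chebyshev nodes of $[0,2n]$. They all exceed $1$. Let $l_\alpha$ be their Lagrange polynomials. By Lemma A.8, $E_t(s)=\sum_\alpha l_\alpha(s)E_t(s_\alpha)$ on $[0,2n]$ up to a negligible error, and $|l_\alpha^{(j)}|\le\lambda(\lambda/n)^j$ there. In particular, the matrix $S_{\alpha\alpha'}=l_{\alpha'}(s_\alpha-1)$ satisfies $\|S-I\|\le\lambda/n$.

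Stack the vectors $J^{-1/2}E_t(s_\alpha)$ into $\mathbf E_t$, and extend $\Gamma$ blockwise. Up to negligible errors, (13) becomes
$$\mathbf E_t=\mathbf E_{t-1}+\Gamma(\mathbf Q(\xi_t)\mathbf E_{t-1}+\mathbf g(\xi_t)),\qquad\mathbf E_0=0,$$
where $\mathbf g$ is bounded and centered, and
$$\mathbf Q(i)=\Big(\bigoplus_\alpha\Theta(s_\alpha)Q(i)\Big)(S\otimes I)+\Gamma^{-1}((S-I)\otimes I).$$
This differs from the direct sum by at most $\lambda/(\beta n)\to0$. The stacked problem thus satisfies A2 and A3 with a constant independent of $n$. By (4), the neglected terms change its solution negligibly.

By the discrete Leibniz rule, each sequence $w_tl_\alpha(t)$ satisfies A5 with a larger fixed $\nu$. Up to a negligible error,
$$\sum_tw_te_t=\sqrt J\sum_\alpha\sum_tw_tl_\alpha(t)(\mathbf E_t)_\alpha.$$
Theorem 2.1 is dimension-free, so it bounds each inner sum by $e^{-c\mathcal R_n}$. Halving $c$ absorbs the factor $J^{3/2}$ and the negligible errors. ∎

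## A.4 Proofs for Section 3

### A.4.1 Proof of Proposition 3.1

Put $q_t=r_t+y_t^2$. Direct substitution in (2) gives
$$q_t=(1-\gamma)q_{t-1}+\gamma^2(\xi_t-y_{t-1})^2-(1-\iota)\gamma y_{t-1}^2,$$
$$x_t=(1-\beta)x_{t-1}+\beta\big(q_{t-1}+(2\iota-1)y_{t-1}^2\big).$$
It suffices to show that $q_t+(2\iota-1)y_t^2\ge\gamma/200$ for all $t$. Indeed, we then have $x_t\ge\gamma/200$ and $x_t\ge(1-\beta)^t\ge1-n\gamma$. One of these two bounds is at least $1/(400n)$.

In case (i), summation by parts gives $|y_t|\le2K\gamma$. For small $\gamma$, it follows that $q_t\ge(1-\gamma)q_{t-1}+\gamma^2/2$. Hence $q_t\ge\gamma/2$ and $q_t-y_t^2\ge\gamma/4$.

In case (ii), we have $q_t\ge0$, $|y_t|\le1$ and $|y_t-y_{t-1}|\le2\gamma$. The claim is immediate if $|y_t|\ge1/4$. Otherwise let $k=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$. If $t\le k$, then $q_t\ge(1-\gamma)^k\ge3/4$. If $t>k$, then $|y_{s-1}|\le3/4$ for $t-k<s\le t$, so
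$$q_t\ge\tfrac34\,k\gamma^2/16\ge\gamma/200.\qquad∎$$

### A.4.2 Proof of Proposition 3.2

Here constants may depend on the functions $\mathsf f_i$ and $\psi$. Each update is a $(1-\gamma/\kappa)$-contraction. Hence a fixed ball around $y^*$ contains all iterates and supports $\pi_\gamma$.

Put $e_t=y_t-y^*$. For a balanced input, freezing the iterate during $H$ steps gives
$$\|e_{t+H}\|\le(1-H\gamma/\kappa)\|e_t\|+C\gamma(H^{3/4}+H^2\gamma).$$
So $\|e_t\|\le C\gamma^{1/8}$ for $n/4\le t\le n$. An i.i.d. input of length $n$ is balanced except with negligible probability. The same bound therefore holds under $\pi_\gamma$, outside a set of negligible mass.

Fix an integer $q$, and let $\mathbf e_t=(e_t^{\otimes j})_{1\le j\le q}$. Taylor expansion gives
$$\mathbf e_t=\mathbf e_{t-1}+\gamma\big(\mathbf Q_\gamma(\xi_t)\mathbf e_{t-1}+\mathbf c_\gamma(\xi_t)+O(\|e_{t-1}\|^{q+1})\big),\tag{14}$$
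with $\mathbf c_\gamma$ bounded and $\mathbf Q_\gamma=\mathbf Q_0+O(\gamma)$. The mean of $\mathbf Q_0$ is block triangular, because the mean gradient vanishes at $y^*$. Its diagonal blocks are Kronecker sums of the negative mean Hessian, so it is Hurwitz. The affine part of (14) thus satisfies A2 and A3 uniformly for small $\gamma$. Let $\mathbf e^*_\gamma$ be its root.

Apply (4) on $[0,n/4]$ and again on $[n/4,n]$. This shows that the remainder in (14) changes $\mathbf e_t$ by $O(\gamma^{q/8})$ for $t\ge n/2$. Theorem 2.1 then gives
$$\sum_tw_t\mathbf e_t=\mathbf e^*_\gamma+O(\gamma^{q/8}).$$
Taking expectations in (14) for the stationary i.i.d. chain gives $\int\mathbf e\,d\pi_\gamma=\mathbf e^*_\gamma+O(\gamma^{q/8})$ as well. Expand $\psi$ to order $q$ at $y^*$ and take $q\ge8p/a$. ∎

## A.5 Useful Theoretical Results

**Lemma A.6 (Takenaka–Malmquist basis; Garcia et al., 2016).** *Let $\rho_1,\dots,\rho_D\in(0,1)$ and $B(\zeta)=\prod_\alpha(\zeta-\rho_\alpha)/(1-\rho_\alpha\zeta)$. The functions (5) form an orthonormal basis of the subspace $H^2\ominus BH^2$ of the Hardy space. This subspace is invariant under the backward shift. For $|\zeta|<1$, the $\ell^2$ distance from $(\zeta^d)_{d\ge0}$ to the complex span of the $\phi_\alpha$ is $|B(\zeta)|(1-|\zeta|^2)^{-1/2}$.*

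**Lemma A.7 (Hypercontractivity; O'Donnell, 2014, Chapter 10).** *Let $X$ be a function of i.i.d. samples from $\mu$ that is a sum of functions of at most $m$ samples each. Then $\|X\|_4\le K\|X\|_2$ with $K=C_\mu^m$. If also $\mathbb EX=0$, then*
$$\mathbb P\Big(X\le-\frac{\|X\|_2}{4K^2}\Big)\ge\frac1{16K^4}.$$

For the second statement, Hölder's inequality gives $\mathbb EX_-=\frac12\mathbb E|X|\ge\|X\|_2/(2K^2)$. The Paley–Zygmund inequality for $X_-$ then gives the bound.

**Lemma A.8 (Chebyshev interpolation and Markov's inequality; see Trefethen, 2013).** *Interpolation at the $J\ge2$ first-kind Chebyshev nodes of $[-1,1]$ has Lebesgue constant $O(\log J)$. If a function is analytic and bounded by one in a fixed complex neighborhood of $[-1,1]$, its interpolation error is $O(e^{-c'J})$. Every polynomial $p$ of degree at most $J$ satisfies $\|p'\|_\infty\le J^2\|p\|_\infty$ on $[-1,1]$.*

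Applied to scalar projections, the interpolation bound holds for vector-valued functions with constants independent of the dimension.
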